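\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{lemma}[Theorem]{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\avg}{\frac{1}{K}\sum_{k}}
\newcommand{\define}{\triangleq}

\begin{document}
\title{Overlapping Propagating Events Can Be Detected\\ as Quickly as Isolated Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Procedures for the quickest detection of several propagating events assume that each event has its own cluster of sensors. In a shared field, however, every sensor sees a superposition of wavefronts, and a mistake about one event may corrupt all later decisions. In this paper, we show that for rare events the overlap costs asymptotically nothing. For known signals in Gaussian noise, under local identifiability conditions, the minimal average detection delay (ADD) subject to a false discovery rate (FDR) constraint exceeds that of perfectly isolated events by an additive $o(1)$. The bound is uniform in the number of sources, the size of the field, the monitoring time, and the strength of the total interference. It follows from a general result: the posterior odds of a new event are almost those of an oracle that knows all other change points. We then show that a posterior threshold procedure with a simple safeguard controls the FDR and is asymptotically optimal for radial propagation, and we find the optimal delay as a function of the path loss exponent. The threshold procedure is also asymptotically optimal for random Gaussian signals observed by mobile sensors when this exponent exceeds two.
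\end{abstract}

\section{Introduction}
Quickest detection is the task of raising an alarm soon after a change while keeping false alarms rare \cite{SHIRYAEV,TV}. In radio, acoustic, seismic and environmental monitoring, the change starts at a source and spreads through a field of sensors. Such a field is rarely quiet. A new event must be detected, and attributed to its source, among the wavefronts of earlier events.

Most work on propagation concerns one event. Propagation along an array was studied in \cite{RV}, unknown propagation patterns in \cite{KW,ZOU}, and source estimation for a cascade in \cite{SP}. Halme, Nitzan and Koivunen \cite{HNK} considered a radially expanding event observed by arbitrarily placed, possibly mobile, sensors. They proved first-order optimality of a posterior threshold rule, called the radial propagation (RP) procedure. They also extended it to several events with false discovery rate (FDR) control, assuming that the events occur in independent clusters of sensors. They describe this assumption as restrictive, and they list the detection and localization of multiple sources as a topic for further work. FDR control for parallel streams is developed in \cite{CZP,NHK}, and error control for dependent streams in \cite{DR}; see \cite{SURVEY} for a recent survey.

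The closest results on interacting change points are those of Rajagopal \emph{et al.} \cite{RNEV} and Amini and Nguyen \cite{AN}. There, each change point has a private stream, and pairs of change points share further streams. In \cite{AN} the network and the priors are fixed, and the false alarm probability tends to zero. The posterior threshold rule is then first-order optimal, and the shared streams drop out of the first-order delay for a single change point. In a wave field there need be no private data, and the number of events that affect one observation can be arbitrarily large.

It is natural to detect the events one by one and subtract their signals. The obstacle is error propagation. In a large field monitored for a long time, some earlier decisions will be wrong. Each wrong decision leaves an uncancelled front, which can cause further errors wherever it passes. Neither a union bound over earlier decisions nor a bound on the total interference is available. We replace both by a bound on information.

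The contributions of this paper are as follows.
\begin{itemize}
\item We prove that, as the event rate $\rho$ tends to zero, the posterior odds of a recent event approach those of an oracle that knows every other change point (Theorem~\ref{thm:odds}). The bound does not depend on the number of sources or on the monitoring time.
\item For known signals in Gaussian noise, we prove that the optimal average detection delay (ADD) at a given FDR level is within an additive $o(1)$ of the optimal ADD for isolated events (Theorem~\ref{thm:main}). The independent-cluster model thus gives the correct performance limit even when all sensors are shared.
\item For radial propagation with path loss, we show that the RP rule, applied to the joint posterior and combined with a safeguard, is first-order optimal (Theorem~\ref{thm:rp}). For known signals with path loss exponent $\theta<2$, the optimal delay is an explicit constant times $|\log\rho|^{1/(3-\theta)}$.
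\end{itemize}

Several ideas used here have precedents. Attaining single-user performance is a theme of multiuser detection, for instance for random spreading sequences at vanishing noise \cite{TSE}. Decoders that are told past symbols, and the fact that it suffices to tell them their past errors, appear in Sahai's converse for fixed-delay coding \cite{SAHAI}, which builds on work of Pinsker. Charging the errors of a posterior sample to an entropy budget is familiar from the analysis of Thompson sampling \cite{RVR}. Sublinear delays for a single change with growing information are known \cite{SP,LTV}. The new step is Lemma~\ref{lem:transfer}, which removes the side information with an error much smaller than the event rate.

Section~\ref{sec:model} formulates the problem. Section~\ref{sec:odds} compares the actual and oracle odds, and Section~\ref{sec:dp} derives the optimal delay. Radial propagation is treated in Section~\ref{sec:radial}, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

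\subsection*{Notation}
We write $\Ex[Y;A]=\Ex[Y\mathbf 1_A]$ and $y^\pm=\max(\pm y,0)$. Entropy and mutual information, in nats, are $\Ent$ and $\MI$. The Euclidean norm of a function on a finite set $W$ is $\|\cdot\|_W$. The positive constants $c,C$ may change from line to line and depend only on the constants in the assumptions. Throughout,
\[
\ell\define|\log\rho|,\qquad N\define\lceil \ell/\rho\rceil .
\]
The symbol $\omega$ denotes any quantity that is $O(\ell^{-q})$ for every $q$ as $\rho\to0$, uniformly over all configurations that satisfy the assumptions.

\section{Model and problem formulation}\label{sec:model}
There are $K$ sources. Source $k$ has a known origin $o_k\in\mathbb R^2$ and a known start slot $\sigma_k\ge0$. The change points $t_k$ are independent, with
\[
\Prob(t_k=\sigma_k+j)=\rho(1-\rho)^j,\qquad j=0,1,\dots
\]
The choice $\sigma_k\equiv0$ gives the geometric prior of \cite{HNK}. General start slots allow locations to be reused, so that events keep occurring for an arbitrarily long time. Two sources are \emph{concurrent} if their start slots differ by at most $2N$. A pair $(k,t)$ with $t\ge\sigma_k$ is called an \emph{event}, and it \emph{occurs} if $t_k=t$.

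In slot $n\ge0$ the sensors occupy a known, deterministic finite set $\mathcal A_n\subset\mathbb R^2$. A \emph{site} is a pair $(a,n)$ with $a\in\mathcal A_n$. Each event has a known signature $S_{k,t}$, which is a real function of the site. We put $S_\emptyset=0$. The signatures add up to the field $F=\sum_kS_{k,t_k}$. Given the change points, the observations are independent and follow one of two models:
\begin{align*}
\text{mean model:}\quad&X(a,n)\sim\mathcal N(F(a,n),1),\\
\text{variance model:}\quad&X(a,n)\sim\mathcal N(0,1+F(a,n)).
\end{align*}
The second describes independent random Gaussian signals in noise, as in the radio example of \cite{HNK}. Let $X_n$ collect the observations of slot $n$. The fusion center knows $I_n\define(X_0,\dots,X_n)$, with $I_{-1}$ empty.

Let $W(k,t,m)$ be the set of sites with $\|a-o_k\|<m$ and $|n-t|<m$. The following assumptions involve fixed constants $C_0\ge1$ and $\gamma\in(0,1)$. The configuration itself may depend on $\rho$.

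\emph{(A1) Finite density and speed.} Origins of distinct concurrent sources are at least one unit apart. In each slot, a unit disc contains at most $C_0$ sensors. We have $|S_{k,t}|\le C_0$, and $S_{k,t}(a,n)=0$ unless $\|a-o_k\|<n-t+1$. In the variance model only, we also require $S_{k,t}\ge0$ and $\sum_k\sup_tS_{k,t}\le C_0$.

\emph{(A2) Local identifiability.} Let $m\ge C_0$, and let each of $i,j$ be $\emptyset$ or an event of a source concurrent with $k$, possibly $k$ itself. Then
\begin{equation}\label{sep}
\|S_{k,t}+S_i-S_j\|^2_{W(k,t,m)}\ge m^\gamma,
\end{equation}
unless $j=(k,s)$ with $|s-t|<m$.

\emph{(A3) Onsets are sharp or fading.} One of the following holds.
\begin{itemize}
\item[(a)] Inequality \eqref{sep} holds in (A2) whenever $j\ne(k,t)$.
\item[(b)] At every site $(a,n)$, the differences $D_{k,t}=|S_{k,t}(a,n)-S_{k,t+1}(a,n)|$ satisfy
\[
D_{k,t}\le C_0(n-t)^{-\gamma}\quad(t<n),\qquad \sum_{k,t}\Prob(t_k=t)D_{k,t}^2\le C_0\rho^\gamma .
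\]
\end{itemize}

Assumption (A2) involves only three signatures at a time. Some such condition is needed, since sources with identical signatures cannot be told apart. Assumption (A3) says that the exact onset time can either be learned or has little effect later. In the mean model, the field $F$ is not assumed bounded. Section~\ref{sec:radial} verifies the assumptions for radial fronts.

A procedure $T=(T_k)$ is a family of possibly randomized stopping times of $(I_n)$. The alarm $T_k$ announces an event at $o_k$, so it both detects and localizes. All change points are finite and we impose no deadline, so a procedure with finite delay makes $K$ discoveries. The criteria of \cite{HNK} then read
\[
\FDR(T)=\avg\Prob(T_k<t_k),\qquad \ADD(T)=\avg\Ex[(T_k-t_k)^+].
\]
Let $\ADD^*(\alpha)$ be the infimum of $\ADD(T)$ subject to $\FDR(T)\le\alpha$. Let $\ADD^{\rm iso}(\alpha)$ be the same infimum in the \emph{isolated problem}, where each source acts alone on its own independent copy of the whole sensor field.

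\section{Posterior odds in the presence of other events}\label{sec:odds}
For $\sigma_k\le t\le n$, let $\Lambda_{k,t,n}$ be the likelihood ratio of $\{t_k=t\}$ against $\{t_k>n\}$ based on $I_n$. The other change points are integrated out. Let $\Lambda^\circ_{k,t,n}$ be the same ratio for an \emph{oracle} that also knows all $t_{k'}$, $k'\ne k$. The corresponding posterior odds are
\[
x_{k,t,n}\define r_{t,n}\Lambda_{k,t,n},\qquad x^\circ_{k,t,n}\define r_{t,n}\Lambda^\circ_{k,t,n},\qquad r_{t,n}\define\frac{\rho}{(1-\rho)^{n-t+1}} .
\]
For any function $\psi\ge0$ of the oracle's information at time $n$,
\begin{equation}\label{com}
\Ex[\psi;t_k=t]=\Ex[\psi\,x^\circ_{k,t,n};t_k>n].
\end{equation}
Put $d\define\lceil\ell^{2/\gamma}\rceil$ and $\mathcal T_k\define\{(t,n):\sigma_k\le t\le n\le\sigma_k+N,\ n-t<d\}$. Define the safeguard rule
\[
T^{\rm s}_k\define\min\big(\sigma_k+N,\ \inf\{n\ge\sigma_k+d-1:\Lambda_{k,n-d+1,n}\ge1\}\big).
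\]

\begin{Theorem}\label{thm:odds}
Assume (A1)--(A3), in either model. For every $p>0$ there is $\rho_0=\rho_0(C_0,\gamma,p)>0$ such that, for $\rho\le\rho_0$ and every $K$,
\begin{equation}\label{odds}
\avg\sum_{(t,n)\in\mathcal T_k}\Ex\left[\frac{|x_{k,t,n}-x^\circ_{k,t,n}|}{1+x_{k,t,n}};\,t_k>n\right]\le\ell^{-p},
\end{equation}
and
\begin{equation}\label{safe}
\FDR(T^{\rm s})\le\ell^{-p},\qquad \avg\Ex[(T_k^{\rm s}-t_k-d)^+]\le\ell^{-p}.
\end{equation}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:odds}.
\end{proof}

The error in \eqref{odds} is summed, not averaged, over more than $1/\rho$ slots. This precision is needed to control false alarms.

The proof introduces a helper who reveals each event some time after it begins. With this help, detection is a local problem. The helper's next message is almost predictable from the earlier messages and the data, so the messages carry $o(1)$ nats per event. Hence they hardly change the predictive law of the observations near a typical source. We can therefore replace the messages by a sample from their posterior. The resulting detector still responds to a new event, because the event is added to the data after the sample is drawn. Its total alarm rate is also nearly unchanged, which leaves almost no room for additional false alarms.

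\section{Dynamic programming for the optimal delay}\label{sec:dp}
We now state the main result. It covers every fixed FDR level.

\begin{Theorem}\label{thm:main}
Assume (A1)--(A3) in the mean model. For every $p>0$ there is $\rho_0=\rho_0(C_0,\gamma,p)>0$ such that, for $\rho\le\rho_0$, every $K$ and every $\alpha\in[\ell^{-p},1)$,
\[
\ADD^{\rm iso}(\alpha)\le\ADD^*(\alpha)\le\ADD^{\rm iso}(\alpha)+\ell^{-p}.
\]
\end{Theorem}

The proof solves the dynamic program of an isolated source and runs the solution on the actual odds. The solution need not be known in closed form.

\begin{proof}
An observer of the isolated field of source $k$ can simulate the other events, add their signatures, and run $T_k$. This proves the first inequality. Conversely, the oracle can subtract the other signatures and run any rule for the isolated problem. Let $\varepsilon=\ell^{-q}$ bound the quantities in Theorem~\ref{thm:odds}, with $q$ to be chosen large.

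\emph{Step 1: the oracle's program.} Fix $k$ and shift time so that $\sigma_k=0$. For $\nu\in(0,1]$ and an oracle stopping time $0\le T\le N$, let
\[
\mathcal B_\nu(T)=(1-\nu)\Prob(T<t_k)+\nu\,\Ex\min\{(T-t_k)^+,d\}.
\]
Write $w_n=(1-\rho)^{n+1}$, and let $\Ex_\infty$ denote expectation when source $k$ never changes. Let $\mathbf x_n$ and $\mathbf x_n^\circ$ be the vectors of odds with $t\ge0$ and $n-d<t\le n$. By \eqref{com},
\[
\mathcal B_\nu(T)=(1-\nu)w_0+\Ex_\infty\sum_{n<T}w_ng_n,\qquad g_n=\nu\|\mathbf x^\circ_n\|_1-(1-\nu)\rho .
\]
Under $\Ex_\infty$, the process $\mathbf x^\circ_n$ is Markov and is driven by the noise alone. For $n<N$ define the deterministic function
\[
\Gamma_n(\mathbf x)=\inf_{n<T\le N}\Ex_\infty\Big[\sum_{j=n}^{T-1}\frac{w_j}{w_n}g_j\,\Big|\,\mathbf x_n^\circ=\mathbf x\Big],
\]
where $T$ ranges over stopping times of the noise after slot $n$. For each $T$ the expectation is affine in $\mathbf x$. Its coefficients lie in $[\nu,\nu d]$, because a coordinate is kept for at most $d$ slots and the likelihood ratio factors have mean one. Its constant term is at least $-1$. Therefore
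\begin{equation}\label{lip}
|\Gamma_n(\mathbf x)-\Gamma_n(\mathbf y)|\le\nu d\|\mathbf x-\mathbf y\|_1,\qquad \Gamma_n(\mathbf x)\ge\nu\|\mathbf x\|_1-1 .
\end{equation}
Set $\Gamma_N=0$. The Bellman equation is $\Gamma_n(\mathbf x_n^\circ)=g_n-(1-\rho)\Ex_\infty[\Gamma_{n+1}(\mathbf x^\circ_{n+1})^-\mid\mathbf x_n^\circ]$. Summing it up to $T$ gives
\begin{equation}\label{regret}
\mathcal B_\nu(T)-\inf\mathcal B_\nu=\Ex_\infty\Big[\sum_{n<T}w_n\Gamma_n(\mathbf x_n^\circ)^++w_T\Gamma_T(\mathbf x^\circ_T)^-\Big].
\end{equation}

\emph{Step 2: using the actual odds.} Let $T$ be the first $n$ with $\Gamma_n(\mathbf x_n)\ge0$. This is a stopping time of $(I_n)$. Put $\Xi_n=\sum_t|x_{k,t,n}-x^\circ_{k,t,n}|/(1+x_{k,t,n})$, summed over the coordinates of $\mathbf x_n$. We claim that slot $n$ contributes at most $3dw_n\Xi_n$ to \eqref{regret}.

A contribution is nonzero only if exactly one of $\Gamma_n(\mathbf x_n)$ and $\Gamma_n(\mathbf x^\circ_n)$ is negative. By \eqref{lip} it is then at most $w_n\nu d\|\mathbf x_n-\mathbf x_n^\circ\|_1$. This proves the claim when all coordinates of $\mathbf x_n$ are at most $2/\nu$. If some coordinate exceeds $2/\nu$, the negative value must be $\Gamma_n(\mathbf x_n^\circ)$. Then $\|\mathbf x_n^\circ\|_1<1/\nu$, so $\Xi_n\ge1/3$, while the contribution is at most $w_n$. The claim follows. By \eqref{odds}, the average of \eqref{regret} over $k$ is at most $3d\varepsilon$.

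\emph{Step 3: the FDR constraint.} Take a procedure for the isolated problem with FDR at most $\alpha$ and delay $D$. Clipping its stopping times to $[\sigma_k,\sigma_k+N]$ does not increase the delay, and adds at most $\rho$ to the FDR.

Let $\mathcal R$ be the set of pairs $(y_1,y_2)$ of FDR and average delay capped at $d$ that are attainable in the shared field. It is convex, by randomization. By Step 2, for each $\nu\in(0,1]$ some point of $\mathcal R$ satisfies
\[
(1-\nu)(y_1-\alpha)+\nu(y_2-D)\le4d\varepsilon .
\]
The same holds for $\nu=0$, by taking $T_k=\sigma_k+N$. By the separating hyperplane theorem, $\mathcal R$ meets the quadrant $\{y_1<\alpha+5d\varepsilon,\ y_2<D+5d\varepsilon\}$.

Take such a procedure and replace each $T_k$ by $\min(T_k,T_k^{\rm s})$. By \eqref{safe}, the result has FDR at most $\alpha+6d\varepsilon$ and uncapped delay at most $D+6d\varepsilon$. Finally, use $T^{\rm s}$ instead with probability $6d\varepsilon/\alpha$. The FDR is now at most $\alpha$, and the delay is at most $D+18d^2\varepsilon/\alpha$. A sufficiently large $q$ completes the proof.
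\end{proof}

\section{Multiple change-point detection procedure for radial propagation}\label{sec:radial}
We apply the RP rule of \cite{HNK} to the posterior of the whole field and add the safeguard:
\[
T^{\rm RP}_k\define\min\big(T_k^{\rm s},\ \inf\{n:\Prob(t_k>n\mid I_n)\le\alpha/2\}\big).
\]

\begin{proposition}\label{prop:fdr}
Under (A1)--(A3), $\FDR(T^{\rm RP})\le\alpha$ for all $\alpha\ge\ell^{-p}$ and $\rho\le\rho_0(C_0,\gamma,p)$.
\end{proposition}
\begin{proof}
Conditioning on the data at the stopping time shows that the threshold rule gives a false alarm with probability at most $\alpha/2$. By \eqref{safe} with exponent $p+1$, the safeguard adds at most $\alpha/2$.
\end{proof}

\subsection{Attenuating signals}
Consider a front of unit speed with path loss exponent $\theta\ge0$:
\[
S_{k,t}(a,n)=h(\|a-o_k\|)\,\mathbf 1\{\|a-o_k\|<n-t+1\},\qquad h(r)=\mu\max(r,1)^{-\beta}.
\]
Here $\mu>0$ is fixed. In the mean model $S$ is an amplitude and $\beta=\theta/2$. In the variance model $S$ is a power and $\beta=\theta$. Suppose that concurrent origins are at least one unit apart. Suppose also that, for a fixed $C_1$ and in every slot, each unit disc contains at most $C_1$ sensors and each disc of radius $C_1$ contains at least one.

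\begin{proposition}\label{prop:radial}
Assumptions (A1)--(A3) hold, with constants that depend only on $\mu,\theta,C_1$, in each of the following cases.
\begin{enumerate}
\item The mean model with $\theta<2$, static sensors, arbitrary start slots, and concurrent origins at least three units apart.
\item The mean model with $\theta>2$, arbitrary sensor motion, and arbitrary start slots.
\item The mean model with $\theta>1$, or the variance model with $\theta>2$, with arbitrary sensor motion and $\sigma_k\equiv0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:radial}.
\end{proof}

The overlap can be severe. Take $\theta=0$ and $\sigma_k\equiv0$, with origins filling a large lattice. At time $1/\rho$, a typical sensor lies inside on the order of $\rho^{-2}$ fronts. On the order of $\rho^{-1}$ further fronts reach it in every slot, and each is as strong as the event to be detected.

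\subsection{Asymptotic optimality}
When $\theta\le2$, we also assume that the sensors have density $\lambda>0$. This means that a disc of radius $r\to\infty$ contains $\lambda\pi r^2(1+o(1))$ sensors, uniformly in the center, the slot and the configuration.

\begin{Theorem}\label{thm:rp}
In each case of Proposition~\ref{prop:radial}, let $\rho\to0$ and $\alpha\to0$ with $\alpha\ge\ell^{-p}$ for a fixed $p$. Then, uniformly in $K$,
\[
\frac{\ADD(T^{\rm RP})}{\ADD^*(\alpha)}\longrightarrow1 .
\]
For $\theta>2$, the delay $\ADD^*(\alpha)$ is of exact order $|\log\rho|$. For $\theta\le2$, it equals $D_\theta(1+o(1))$, where
\[
D_\theta=\left(\frac{(2-\theta)(3-\theta)|\log\rho|}{\pi\lambda\mu^2}\right)^{1/(3-\theta)}\quad(\theta<2),\qquad
D_2=\frac{|\log\rho|}{\pi\lambda\mu^2\log|\log\rho|}.
\]
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:rp}.
\end{proof}

In the bounded field of \cite{HNK}, the first-order delay is the same as for an instantaneous change. In a large field with $\theta\le2$, the growth of the front determines the order of the delay.

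\section{Conclusion}\label{sec:conc}
We studied the quickest detection and localization of arbitrarily many propagating events in one sensor field. For rare events with known signals in Gaussian noise, the optimal delay is that of isolated events up to a vanishing additive term. For radial fronts, a safeguarded posterior threshold rule is first-order optimal, also for random signals with $\theta>2$.

These results concern statistical limits. Direct evaluation of the joint posterior takes time exponential in $K$, and we do not provide an efficient implementation. We assumed finitely many known candidate origins and deterministic propagation, as does the asymptotic analysis in \cite{HNK}. Random fronts, a continuum of origins, and the variance model with $\theta\le2$ are not covered.

\appendices
\section{Proof of Theorem \ref{thm:odds}}\label{app:odds}
Fix a large constant $b$, to be chosen at the end in terms of $p$ and $\gamma$. We take $\rho$ small in terms of $b$. Quantities denoted by $\omega$ may depend on $b$.

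\subsection{Preliminaries}
Put $Y=X$ in the mean model and $Y=X^2-1$ in the variance model, and write $Y=F+Z$. Given the change points, the entries of $Z$ are independent, centered and uniformly subexponential. Bernstein's inequality \cite[Sec.~2.8]{VER} gives, for a vector $g$ with entries bounded by $3C_0$,
\begin{equation}\label{bern}
\Prob\big(|\langle Z,g\rangle|\ge y\mid(t_k)_k\big)\le2\exp\big(-c\min\{y^2/\|g\|^2,\,y\}\big).
\end{equation}
Let $\Phi$ be the field of the sources other than $k$, and let $S=S_{k,t}$. Then $\log\Lambda^\circ_{k,t,n}$ is the sum, over the sites up to slot $n$, of
\begin{equation}\label{llr}
S(Y-\Phi)-\frac{S^2}2\qquad\text{or}\qquad\frac{S(Y+1)}{2(1+\Phi)(1+\Phi+S)}-\frac12\log\Big(1+\frac S{1+\Phi}\Big),
\end{equation}
in the mean and variance models respectively. We use two consequences.

(L1) If $t_k=t$, each term equals its conditional mean plus $gZ$, where $|g|\le|S|$. The conditional mean lies between $cS^2$ and $CS^2$, and is $S^2/2$ in the mean model.

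(L2) Each term is Lipschitz in $\Phi$ with constant $C(1+|Z|)$. In the variance model, $\Phi$ ranges over $[0,C_0]$.

Call an event $(k,t)$ \emph{regular} if $t\le\sigma_k+N$, and \emph{late} otherwise. Among sources with start slots in an interval of length $N$, at most $C$ have their origin in a given unit disc. Also $(1-\rho)^N\le\rho$. Summing over such intervals gives, for every unit disc and slot $s$,
\begin{equation}\label{intensity}
\sum_{k:\,o_k\in\text{disc}}\Prob(t_k=s)\le C\rho,\qquad
\sum_{k:\,o_k\in\text{disc},\ (k,s)\text{ late}}\Prob(t_k=s)\le C\rho^2 .
\end{equation}

\subsection{Detection with a helper}
Fix one alternative of (A3). Put $B=1$ in case (a) and $B=\lceil\ell^b\rceil$ in case (b). Put $\Delta=\lceil\ell^{(2b+3)/\gamma}\rceil\ge d$. Divide time into blocks of length $B$, and let $v(u)$ be the largest multiple of $B$ not exceeding $(u-\Delta)^+$.

Source $k$ is \emph{old} at time $u$ if $t_k<v(u)$. The helper's message $O_u$ lists the old sources and their blocks $\lfloor t_k/B\rfloor$. Thus $O_0$ is constant and $O_u$ determines $O_{u-1}$. Define
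\[
\hat\Phi_u=\sum_{k\text{ old}}\Ex\big[S_{k,t_k}\,\big|\,\lfloor t_k/B\rfloor\big],\qquad R_u=\sum_{k\text{ old}}S_{k,t_k}-\hat\Phi_u .
\]

Fix a regular event $(k,t)$ and a slot $n$ with $t\le n<t+d$. We associate with this triple
\[
m=n-t+1,\qquad u=(t-d+1)^+,\qquad V=\{(a,n'):\|a-o_k\|<2d,\ u\le n'\le n\}.
\]
The window $V$ has at most $Cd^3$ sites and contains $W(k,t,m)$. Up to slot $n$, it contains the support of $S_{k,s}$ for every $s\ge u$.

Call an event $(k',s)$ \emph{local} if $v(u)\le s\le n$ and $\|o_{k'}-o_k\|\le\Delta+B+4d$. By (A1), on $V$ we have
\begin{equation}\label{resid}
Y-\hat\Phi_u=Z+R_u+\sum_{j\text{ local, }j\text{ occurs}}S_j .
\end{equation}
Let $\mathcal L$ be the set of regular local events. Their sources are concurrent with each other and with $k$. Hence $|\mathcal L|$ is bounded by a power of $\ell$.

Call the change points \emph{typical} if $|R_u|\le\ell^{-b}$ on $V$, no late local event occurs, and at most one event of $\mathcal L$ occurs.

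\begin{lemma}\label{lem:typical}
The change points are typical with probability at least $1-\rho\omega$.
\end{lemma}
\begin{proof}
Two events of $\mathcal L$ occur with probability at most $|\mathcal L|^2\rho^2=\rho\omega$. By \eqref{intensity}, a late local event occurs with probability at most $\rho\omega$. In case (a), $R_u=0$.

In case (b), $R_u$ at a site of $V$ is a sum of independent centered terms, one for each source. Each term is bounded by $BC_0\Delta^{-\gamma}\le C\ell^{-b-3}$. Over a block $J$, the squared oscillation of $s\mapsto S_{k',s}$ is at most $B\sum_{s\in J,\,s\ge\sigma_{k'}}D_{k',s}^2$. For each such $s$ we have $\Prob(t_{k'}\in J)\le2B\,\Prob(t_{k'}=s)$. The total variance is therefore at most $2B^2C_0\rho^\gamma$. Bernstein's inequality for bounded variables gives $\Prob(|R_u|>\ell^{-b})\le2e^{-c\ell^3}$. A union bound over $V$ finishes the proof.
\end{proof}

Let $\mathcal E=\{(k,t)\}$ in case (a), and $\mathcal E=\{(k,s):|s-t|<m\}$ in case (b). In both cases the events in $\mathcal E$ have $s\in[u,n]$. Define the test $\chi=\chi_{k,t,n}$ to be one if
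\[
\min_{i\in\mathcal L\cup\{\emptyset\}}\|Y-\hat\Phi_u-S_{k,t}-S_i\|_{W(k,t,m)}
<\min_{j\in(\mathcal L\setminus\mathcal E)\cup\{\emptyset\}}\|Y-\hat\Phi_u-S_j\|_{W(k,t,m)},
\]
and zero otherwise. It depends only on $O_u$ and the observations $X_V$ in $V$.

To \emph{plant} the event $(k,s)$ means to add its signal to $X_V$. In the mean model we add $S_{k,s}$. In the variance model we add independent $\mathcal N(0,S_{k,s})$ variables. Planting is defined whatever the value of $t_k$.

\begin{lemma}\label{lem:test}
Let $m\ge\ell^{1/4}$, and condition on typical change points. Each of the following has conditional probability at most $\omega$, and at most $\rho\omega$ when $m=d$:
\begin{enumerate}
\item $\chi=1$, if no event of $\mathcal E$ occurs;
\item $\chi=0$, if $t_k=t$;
\item $\chi=0$ after $(k,t)$ is planted.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{resid}, in each case $Y-\hat\Phi_u=f+Z+R_u$, where $f$ is a template on the correct side of the test. After planting, the noise still satisfies \eqref{bern}. An error requires a template $f+g$ on the other side with $\langle Z+R_u,g\rangle\ge\|g\|^2/2$. By \eqref{sep}, $\|g\|^2\ge m^\gamma\ge16$. For large $b$ we have $\|R_u\|_V\le1$, so $\langle Z,g\rangle\ge\|g\|^2/4$. By \eqref{bern}, the error probability is at most $2(|\mathcal L|+1)e^{-cm^\gamma}$. Since $d^\gamma\ge\ell^2$, both bounds follow.
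\end{proof}

\subsection{The helper supplies little information}
\begin{lemma}\label{lem:budget}
We have $\sum_{n\ge0}\MI(O_n;X_n\mid I_{n-1})\le CKd\,\ell^{2-b}$.
\end{lemma}
\begin{proof}
Since $O_{n+1}$ determines $O_n$,
\[
\Ent(O_{n+1}\mid I_n)=\Ent(O_n\mid I_{n-1})-\MI(O_n;X_n\mid I_{n-1})+\Ent(O_{n+1}\mid O_n,I_n).
\]
Entropies are nonnegative and $\Ent(O_0)=0$. So the sum in the lemma is at most $\sum_n\Ent(O_{n+1}\mid O_n,I_n)$.

A term of the last sum is nonzero only if $v(n+1)=v(n)+B$. The new content of $O_{n+1}$ is then the family of indicators $\mathbf 1\{t_k\in J\}$ for the block $J=[v(n),v(n+1))$. We bound their conditional entropies separately for each $k$.

Blocks that end before $\sigma_k$ contribute nothing. Write $p_t=\Prob(t_k=t)$. The blocks that contain a slot after $\sigma_k+N$ contribute in total at most
\[
\sum_{t>\sigma_k+N-B}p_t\log(e/p_t)\le C\rho\ell .
\]
At most $CN/B$ blocks remain. For such a block, guess that $t_k\in J$ exactly when $\chi_{k,t,t+d-1}=1$ for some $t\in J$ with $t\ge\sigma_k$. Since $\Delta\ge d$, the guess is a function of $(O_n,I_n)$.

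By Lemmas~\ref{lem:typical} and~\ref{lem:test}, the guess is wrong with probability at most $\rho\omega$ in case (a). In case (b) it may also fail when $t_k$ lies outside $J$ but within $d$ slots of it, so the error probability is at most $3d\rho$. By Fano's inequality, the block contributes at most $\rho\omega$ in case (a) and $Cd\rho\ell$ in case (b). The total for source $k$ is at most $Cd\ell^{2-b}$ in both cases.
\end{proof}

We next distribute this information among the windows. Fix $(t,n)$. The sources $k$ for which $(k,t)$ is a regular event are concurrent. Color them greedily with $Cd^2$ colors so that origins of the same color are at least $4d$ apart. For source $k$, let $G$ consist of $I_{u-1}$ and the observations in the windows of all sources $k'<k$ of the same color. Put
\[
\kappa=\MI(O_u;X_V\mid G),\qquad \delta=\kappa+\sqrt{d\rho\kappa}.
\]
Both depend on $(k,t,n)$. By the chain rule, the sum of $\kappa$ over one color is at most
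\[
\MI(O_u;X_u,\dots,X_n\mid I_{u-1})\le\sum_{j=u}^n\MI(O_j;X_j\mid I_{j-1}).
\]
Each slot $j$ belongs to $[u,n]$ for at most $2d^2$ pairs $(t,n)$. Lemma~\ref{lem:budget} gives $K^{-1}\sum_k\sum_{\mathcal T_k}\kappa\le Cd^5\ell^{2-b}$. Since $|\mathcal T_k|\le Cd\ell/\rho$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{delta}
\avg\sum_{\mathcal T_k}\delta\le Cd^5\ell^{2-b/2}.
\end{equation}

\subsection{Removing the helper}
Fix $k$ and $(t,n)\in\mathcal T_k$, and let $E=\{t_k\ge v(u)\}$. Using independent randomness, draw $O'$ from the conditional law of $O_u$ given $G$ and $E$. The draw uses only $G$, and is made whether or not $E$ holds. For a measurable $\psi=\psi(O_u,G,X_V)$ with values in $[0,1]$, put
\[
\psi'=\psi(O',G,X_V).
\]
The fusion center can compute $\psi'$ at time $n$. Let $\psi_s$ be the value of $\psi$ after $(k,s)$ is planted, averaged over the planted signal. Define $\psi'_s$ in the same way.

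\begin{lemma}\label{lem:transfer}
For $\max(u,\sigma_k)\le s\le n$,
\begin{align}
\big|\Ex[\psi';t_k=s]-\Ex[\psi;t_k=s]\big|&\le4\rho\sqrt\kappa+\rho\omega,\label{T1}\\
\Ex[\psi';t_k=s]&\le2r_{s,n}(\Ex\psi_s+\kappa).\label{T2}
\end{align}
If $\Ex[\psi;E]\le Cd\rho$, then also
\begin{equation}\label{T3}
\Ex[\psi';t_k>n]\le\Ex[\psi;E,\,t_k\notin[u,n]]+C\delta+\rho\omega .
\end{equation}
\end{lemma}
\begin{proof}
Let $P$ and $P'$ be the laws of $(O_u,G,X_V)$ and $(O',G,X_V)$ restricted to $E$. Both have mass $\Prob(E)$. Since $O_u$ determines $\mathbf 1_E$,
\[
\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le\int\log\frac{dP}{dP'}\,dP\le\MI(O_u;X_V\mid G,\mathbf 1_E)\le\kappa .
\]
The triangle inequality in $L^2$ then gives, for every $[0,1]$-valued $\psi$,
\begin{equation}\label{hell}
\big|\Ex[\psi';E]^{1/2}-\Ex[\psi;E]^{1/2}\big|\le\sqrt\kappa .
\end{equation}

The message $O_u$ is the same for all values $t_k\ge u$. By (A1) and the coloring, $S_{k,s}$ vanishes at all sites used in $G$. Hence the law of $(O_u,O',G,X_V)$ given $t_k=s$ is obtained from its law given $t_k>n$ by planting $(k,s)$. That is,
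\begin{equation}\label{plant}
\Ex[\psi;t_k=s]=r_{s,n}\Ex[\psi_s;t_k>n],\qquad\Ex[\psi';t_k=s]=r_{s,n}\Ex[\psi'_s;t_k>n].
\end{equation}
We have $r_{s,n}\le2\rho$ and $\{t_k>n\}\subset E$, and $\Prob(E,\,t_k\le n)\le\rho(\Delta+B+2d)=\omega$. Applied to $\psi_s$, inequality \eqref{hell} gives
\[
\big|\Ex[\psi_s';E]-\Ex[\psi_s;E]\big|\le2\sqrt\kappa,\qquad\Ex[\psi'_s;E]\le2\Ex\psi_s+2\kappa .
\]
Together with \eqref{plant}, these prove \eqref{T1} and \eqref{T2}.

Finally,
\[
\Ex[\psi';t_k>n]\le\Ex[\psi';E]-\sum_{s=u}^n\Ex[\psi';t_k=s].
\]
By \eqref{hell}, the first term is at most $\Ex[\psi;E]+C\delta$. Applying \eqref{T1} to the fewer than $2d$ subtracted terms proves \eqref{T3}, since $d\rho\sqrt\kappa\le\delta$.
\end{proof}

\subsection{The safeguard}
Take $m=d$. Lemmas~\ref{lem:typical} and~\ref{lem:test} give $\Prob(\chi=1,\,t_k\notin[u,n])\le\rho\omega$, and hence $\Ex\chi\le3d\rho$. They also give $\Ex[(1-\chi)_t]\le\rho\omega$. Apply \eqref{T3} to $\chi$ and \eqref{T2} to $1-\chi$:
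\[
\Prob(\chi'=1,\,t_k>n)+r_{t,n}^{-1}\Prob(\chi'=0,\,t_k=t)\le C\delta+\rho\omega .
\]
The left side is $\Prob(t_k>n)$ times the sum of the two conditional error probabilities. Among tests based on $I_n$, it is minimized by $\mathbf 1\{\Lambda_{k,t,n}\ge1\}$. So this test satisfies the same bound.

Sum the false alarm terms over $n$, and add $\Prob(t_k>\sigma_k+N)\le\rho$. By \eqref{delta}, $\FDR(T^{\rm s})\le Cd^5\ell^{2-b/2}$. The delay of $T^{\rm s}_k$ never exceeds $N$. It exceeds $d$ only if $(t_k,t_k+d-1)\in\mathcal T_k$ and the test for this pair misses. Therefore
\[
\avg\Ex[(T_k^{\rm s}-t_k-d)^+]\le N\cdot2\rho\cdot Cd^5\ell^{2-b/2}\le Cd^5\ell^{3-b/2}.
\]
For large $b$ this proves \eqref{safe}.

\subsection{The odds}
Fix $k$ and $(t,n)\in\mathcal T_k$, and drop these indices. Let $U=\{t_k=t\}\cup\{t_k>n\}$. Then $q=x/(1+x)$ and $q^\circ=x^\circ/(1+x^\circ)$ are the actual and oracle posterior probabilities of $\{t_k=t\}$ given $U$. Consider the loss
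\[
L(\psi)=\Ex[\psi;t_k>n]+\Ex[\psi-\log\psi;t_k=t].
\]
Conditioning shows that $q$ minimizes $L$ over positive functions of $I_n$ and independent randomness. Since $\Ex[q;U]=\Ex[q^\circ;U]=\Prob(t_k=t)$, we have $L(q)-L(q^\circ)=\Ex[q^\circ\log(q^\circ/q);U]$. By \eqref{com} and Pinsker's inequality,
\begin{equation}\label{pinsker}
\Ex\Big[\frac{|x-x^\circ|}{1+x};t_k>n\Big]=\Ex[|q-q^\circ|;U]\le\sqrt{2\Prob(t_k=t)\,(L(q)-L(q^\circ))}.
\end{equation}

Let $\hat q$ be computed like $q^\circ$, with $\hat\Phi_u$ in place of $\Phi$ in \eqref{llr}. Define
\[
\psi=\begin{cases}\max\{\rho^2,\ \hat q\chi\},&m\ge\ell^{1/4},\\ \max\{\rho^2,\ \min(\hat q,\rho^{1/2})\},&m<\ell^{1/4}.\end{cases}
\]
Outside an event of probability $\rho\omega$, the change points are typical and $|Z|\le\ell^2$ on $V$. Since $\psi-\log\psi\le1+2\ell$, the exceptional event contributes at most $\rho\omega$ to each expectation below, and we discard it. If source $k$ is not old and no local event of another source occurs, then $\Phi=\hat\Phi_u+R_u$ on $V$. In that case (L2) gives
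\begin{equation}\label{eta}
|\log(\hat q/q^\circ)|\le\eta\define Cd^3\ell^{2-b}\le1 .
\end{equation}

First consider $E\cap\{t_k\notin[u,n]\}$. If no local event occurs, then $t_k>n$ and $\psi\le\rho^2+e^\eta q^\circ$. Otherwise exactly one event of $\mathcal L\setminus\mathcal E$ occurs, which has probability at most $|\mathcal L|\rho$. The conditional mean of $\psi$ is then $\omega$. This follows from Lemma~\ref{lem:test} if $m\ge\ell^{1/4}$, and from $\psi\le\rho^{1/2}$ otherwise. Since $\Ex[q^\circ;t_k>n]\le\rho$,
\begin{equation}\label{null}
\Ex[\psi;E,\,t_k\notin[u,n]]\le\Ex[q^\circ;t_k>n]+2\eta\rho+\rho\omega .
\end{equation}
In particular, $\Ex[\psi;E]\le Cd\rho$.

Next consider $\{t_k=t\}$, where \eqref{eta} holds. We claim that $\psi\ge\hat q$ except with conditional probability $\omega$. For $m\ge\ell^{1/4}$, this is Lemma~\ref{lem:test}. For $m<\ell^{1/4}$, the squared norm of $S_{k,t}$ up to slot $n$ is at most $C\ell^{3/4}$. By (L1) and \eqref{bern}, $\log\Lambda^\circ\le\ell/4$ except with probability $\omega$, and then $\hat q\le2e\rho^{3/4}\le\rho^{1/2}$. This proves the claim. As $y-\log y$ decreases on $(0,1]$,
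\begin{equation}\label{alt}
\Ex[\psi-\log\psi;t_k=t]\le\Ex[q^\circ-\log q^\circ;t_k=t]+\eta\rho+\rho\omega .
\end{equation}

Apply \eqref{T3} to $\psi$, and \eqref{T1} to $(\psi-\log\psi)/(1+2\ell)$. With \eqref{null} and \eqref{alt}, this gives
\[
L(q)\le L(\psi')\le L(q^\circ)+3\eta\rho+C\delta+\rho\omega .
\]
Now sum \eqref{pinsker} over $\mathcal T_k$ and average over $k$. We have $\sum_{\mathcal T_k}\Prob(t_k=t)\le d$. By the Cauchy--Schwarz inequality and \eqref{delta}, the left side of \eqref{odds} is at most $C(d^6\ell^{3-b/2})^{1/2}$. Since $d$ is a power of $\ell$ that does not depend on $b$, a large $b$ proves \eqref{odds}.\hfill$\square$

\section{Proof of Proposition \ref{prop:radial}}\label{app:radial}
Assumption (A1) is immediate, except for the total power in the variance model. That sum is bounded because the origins are separated and $\theta>2$. Write $f=S_{k,t}+S_i-S_j$, and let $m$ be large.

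\emph{Case 1.} We verify (A3a), which includes (A2). Let $j\ne(k,t)$. The front of $(k,t)$ reaches a sensor at distance $r\in[m/2,m)$ from $o_k$ in slot $t+\lfloor r\rfloor$. At a static sensor, $S_i$ is nondecreasing in time. So, unless the front of $j$ arrives in the same slot, $f$ jumps there by at least $\mu m^{-\beta}$. It suffices to find $cm^2$ sensors without such a coincidence, for then $\|f\|^2_{W(k,t,m)}\ge cm^{2-\theta}$.

If $j=\emptyset$ or $j$ belongs to source $k$, there are no coincidences. Otherwise $j=(k',s)$ with $L=\|o_{k'}-o_k\|\ge3$. Let $r'$ be the distance from the sensor to $o_{k'}$. A coincidence requires $|r'-r-(t-s)|<1$. In the annulus $m/2\le r<m$, consider the two sectors of half-angle $\pi/6$ that point away from and toward $o_{k'}$.

In the first sector, $r'\ge\max\{r+L\cos\frac\pi6,\ L+r\cos\frac\pi6\}$, so $r'-r\ge L-0.14\min(m,L)$. In the second, $r'\le\max(r,L)$, so $r'-r\le L-\min(m/2,L)$. The two bounds differ by at least $0.72\min(m/2,L)>2$. Hence one sector has no coincidence, and it contains at least $cm^2$ sensors. We may take $\gamma=(2-\theta)/4$.

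\emph{Cases 2 and 3.} Here $\beta>1/2$. Put $C_2=2C_1+2$ and $\gamma=\min(1/2,2\beta-1)$. Given another concurrent origin $o'$, move a distance $C_1+2$ from $o_k$ directly away from $o'$. In every slot some sensor $a$ lies within $C_1$ of this point. It satisfies $2\le\|a-o_k\|\le C_2$ and $\|a-o'\|^2\ge\|a-o_k\|^2+1$. Consequently
\begin{equation}\label{near}
h(\|a-o_k\|)-h(\|a-o'\|)\ge c .
\end{equation}
When no other origin is involved, any sensor within $C_2$ of $o_k$ has $h(\|a-o_k\|)\ge c$. There are three possibilities for $i,j$ in (A2).
\begin{itemize}
\item If $j$ is empty, belongs to another source, or is $(k,s)$ with $s\ge t+m$, then $f\ge c$ at such a sensor in each slot of $[t+C_2,t+m)$.
\item If $j=(k,s)$ with $s\le t-m$ and $i=(k,s')$ with $s'\le t$, the same holds, because $S_i$ and $S_j$ cancel there.
\item If $j=(k,s)$ with $s\le t-m$ and $i$ is anything else, then $f\le-c$ at such a sensor in each slot of $[t-m+C_2,t)$. Here \eqref{near} is used with the origin of $i$, if $i$ belongs to another source.
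\end{itemize}
Thus $\|f\|^2_{W(k,t,m)}\ge cm$, which gives (A2).

For (A3b), $D_{k,t}$ vanishes unless $n-t\le\|a-o_k\|<n-t+1$, and it is at most $C(n-t+1)^{-\beta}$. This annulus is covered by $C(n-t+1)$ unit discs. By \eqref{intensity},
\[
\sum_{k,t}\Prob(t_k=t)D_{k,t}^2\le C\rho\sum_{t=0}^n(n-t+1)^{1-2\beta}.
\]
In case 2 we have $\beta>1$, so this is at most $C\rho$. In case 3 each term has an additional factor $(1-\rho)^t$. Splitting the sum at $n-t=1/\rho$ bounds it by $C\rho^\gamma$.\hfill$\square$

\section{Proof of Theorem \ref{thm:rp}}\label{app:rp}
Let $\tau_k(y)$ be the least $m\in\{0,\dots,d-1\}$ with $x^\circ_{k,t_k,t_k+m}\ge y$, or $d$ if there is none. Put $\tau_k^-=\tau_k(d^{-3})$ and $\tau_k^+=\tau_k(4/\alpha)$.

\emph{Lower bound.} For any procedure, \eqref{com} gives
\[
\Prob(t_k\le T_k<t_k+\tau_k^-)\le\sum_n\sum_{n-d<t\le n}d^{-3}\,\Prob(T_k=n,\,t_k>n)\le d^{-2}.
\]
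Therefore
\begin{equation}\label{low}
\ADD(T)\ge\avg\Ex[\tau_k^-;T_k\ge t_k]-\frac1d .
\end{equation}

\emph{Upper bound.} If $x_{k,t,n}\ge2/\alpha$, then $T^{\rm RP}_k\le n$. By \eqref{com}, with indices dropped,
\[
\Prob(t_k=t,\ x<2/\alpha,\ x^\circ\ge4/\alpha)\le2(1+2/\alpha)\,\Ex\Big[\frac{|x-x^\circ|}{1+x};t_k>n\Big].
\]
Sum this over $\mathcal T_k$, and recall that $T_k^{\rm RP}\le\sigma_k+N$. Delays beyond $d$ are controlled by \eqref{safe}. Theorem~\ref{thm:odds}, with a large exponent, yields
\begin{equation}\label{up}
\ADD(T^{\rm RP})\le\avg\Ex\tau_k^++o(1).
\end{equation}

\emph{Passage times.} Condition on the change points. Both $\tau_k^-$ and $\tau_k^+$ are passage times of $\log\Lambda^\circ$ over levels $\ell+O(\log\ell)$.

Let $\theta\le2$, so that we are in the mean model. By summation by parts, the squared norm $Q(m)$ of the first $m$ slots of a signature satisfies
\[
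Q(m)\sim\frac{2\pi\lambda\mu^2m^{3-\theta}}{(2-\theta)(3-\theta)}\quad(\theta<2),\qquad Q(m)\sim2\pi\lambda\mu^2m\log m\quad(\theta=2).
\]
The log-likelihood ratio of these slots is $\mathcal N(Q(m)/2,Q(m))$, and $Q(m)/2\sim\ell$ for $m\sim D_\theta$. Fix $\zeta>0$. Gaussian tail bounds and a union bound over $m\le d$ show that both $\tau_k^\pm$ lie in $[(1-\zeta)D_\theta,(1+\zeta)D_\theta]$, except with probability $\omega$. By \eqref{low}, \eqref{up} and Proposition~\ref{prop:fdr},
\[
(1-\zeta)(1-\alpha)D_\theta-o(1)\le\ADD^*(\alpha)\le\ADD(T^{\rm RP})\le(1+\zeta)D_\theta+o(1).
\]

Now let $\theta>2$, in either model. For $m\ge C$, any $m$ consecutive slots from $t_k$ onward carry squared signature norm between $cm$ and $Cm$. Apply (L1) and \eqref{bern} to all subintervals of $[t_k,t_k+d)$. Except with probability $\omega$, every interval of length $m\ge\sqrt\ell$ has log-likelihood ratio between $cm$ and $Cm$, and every shorter interval has log-likelihood ratio at most $\ell/2$. On this event,
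\[
c\ell\le\tau_k^-\le\tau_k^+\le C\ell,\qquad\tau_k^+-\tau_k^-\le\lceil\sqrt\ell\,\rceil .
\]
By \eqref{low} and \eqref{up}, $\ADD^*(\alpha)$ is of order $\ell$, and $\ADD(T^{\rm RP})-\ADD^*(\alpha)\le C(\sqrt\ell+\alpha\ell)=o(\ell)$.\hfill$\square$

\end{document}
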